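# Exact segmentation of edited watermarked texts from large language models through a conservation law for evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing algorithms locate the watermarked passages of a text up to a few tokens per boundary. We determine how well any distortion-free watermark can do, when the verifier holds only the key and the editor sees the text but not the key. Let $H$ be the guaranteed entropy per token. For long texts and large vocabularies, the minimax fraction of mislabelled tokens at edit rate $\varepsilon$ is $(1+o(1))e^{1-H/\varepsilon}$ as $\varepsilon\to0$. Watermarks with a fixed hash window cannot beat the order $\varepsilon$. We also find the sharp threshold for segmentation with no error at all. If $D$ of $n$ generated tokens are discarded and the rest form $K$ long segments, exact recovery with failure probability $\delta$ has its threshold at $D\log(K/\delta)=nH$. Insertions and reordering do not move it. The lower bounds come from a conservation law for the evidence that tokens carry about one another. This law also characterizes the error exponents that one watermark can attain at several edit rates. Finally, a left-to-right scheme with a linear-time verifier approaches the optimal exponent wherever the local edit rate is at most $\varepsilon$.

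## 1 Introduction

Text written by a large language model (LLM) rarely reaches its reader untouched. Users shorten it, change words, and surround it with their own writing. Watermarks, which couple the sampled tokens with a secret key, can show that a model contributed to such a document (Aaronson, 2023; Kuditipudi et al., 2024; Li et al., 2025). To decide who wrote a disputed sentence, one must also know which tokens it contributed.

Several algorithms address this segmentation problem (Li et al., 2024; Zhao et al., 2024; Pan et al., 2025). Bonnerjee, Roy and Karmakar (2025) treat watermarked passages as epidemic change-points in the sequence of pivot statistics. Their algorithm WISER runs in nearly linear time and finds a bounded number of polynomially long segments with error $O_{\mathbb P}(1)$. They leave open a theory under human edits. For scattered edits, Blanchet et al. (2026) show that coordinatewise pivot-based rules cannot classify tokens consistently in their asymptotic regime. These works take the watermark as given, so they do not say whether the remaining errors belong to the problem or to the watermark.

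Our starting point is Appendix B of Bonnerjee et al. When keys are hashed from the preceding tokens, an edit corrupts the keys of the tokens after it, and those authors compensate by padding their intervals. The same effect means that later tokens carry evidence about an earlier one. We determine how much of this evidence a text can hold, and obtain four results.

Firstly, in §3 we find the minimax token-level risk over all distortion-free watermarks and verifiers, up to a relative error that is exponentially small in $1/\varepsilon$. At one bit of entropy per token and a $5\%$ edit rate, it is about $2.5$ mislabelled tokens per million.

Secondly, we characterize what one watermark can do at several edit rates: the area under its curve of error exponents can be anything below $H$, and nothing above. In particular, no watermark is optimal at two well-separated rates.

Thirdly, in §4 we find the sharp threshold for exact segmentation, with a growing number of segments that may be as short as one token. For boundedly many long segments, the $O_{\mathbb P}(1)$ error can be made zero if and only if the user discards $o(n)$ of the generated tokens.

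Finally, in §5 we convert any distortion-free watermark with a bounded score and elevated alternatives into one with exponentially accurate, linear-time segmentation. The conversion changes only which key is read at each step.

The closest constructive work is by Lin, Shahabi and Song (2026), whose watermark restores the original text after substitutions. Restoration costs $\log|\mathcal W|$ nats per overwritten token, where $\mathcal W$ is the vocabulary. It is therefore impossible at a fixed edit rate once $\mathcal W$ is large, whereas our guarantees do not depend on $\mathcal W$. Deng et al. (2026) use error-correcting codes to flag edited blocks, and Lin, Varodayan and Girod (2012) locate tampering in images from separately transmitted Slepian–Wolf syndromes. Li et al. (2026) use an entropy ceiling to bound user attribution and payload size. To our knowledge, no earlier work determines the best localization error over all watermarks. We credit individual tools where they appear.

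### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $x_T=(x_t)_{t\in T}$, and $\triangle$ for symmetric difference. Logarithms are natural. Shannon entropy is $\operatorname{Ent}$, mutual information is $I$, and binary entropy is $h_2$. For $a\in[0,1]$ and $b>0$, put
$$\psi(a,b)=a\log(1/b)-h_2(a)=a\log(a/b)+(1-a)\log(1-a).$$
This function is jointly convex and decreasing in $b$. It increases in $a$ when $a\ge1/2$ and $b\le1$. For $b\le 1$ it is at most the Kullback–Leibler divergence of Bernoulli$(a)$ from Bernoulli$(b)$.

## 2 Watermark segmentation: a design perspective

### 2.1 Watermarks, editors and verifiers

Let $v=|\mathcal W|$ and fix $\Delta\in(0,1)$. Following Li et al. (2025) and Bonnerjee et al., we consider next-token distributions in
$$\mathcal P_\Delta=\{P:\max_wP_w\le1-\Delta\}.$$
The vertices of this polytope are the permutations of the vector $P^\star$ that has $\lfloor1/(1-\Delta)\rfloor$ entries equal to $1-\Delta$ and any remaining mass in one further entry. Let $H=\operatorname{Ent}(P^\star)$, the least entropy in $\mathcal P_\Delta$, and let $s$ be the support size of $P^\star$. Let $\mathcal M_n$ be the set of laws $\mu$ on $\mathcal W^n$ whose next-token distributions all lie in $\mathcal P_\Delta$. Their dependence on the past is arbitrary.

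A *scheme* has three parts.

- A random key $\zeta$, whose law does not depend on $\mu$.
- A possibly randomized generator that produces $X\in\mathcal W^n$ from $(\mu,\zeta)$. It is *distortion-free*: $X\sim\mu$ after averaging over the key.
- A verifier that computes a set $\hat T$ of positions from $\zeta$ and a text $Y$. It sees neither $X$ nor $\mu$, which includes the prompt.

An *editor* produces $Y$ from $(\mu,X)$ and its own randomness. Except in Theorem 4.2, edits are made in place, so $Y\in\mathcal W^n$. The target is $T=\{t:Y_t=X_t\}$, and its maximal intervals are the *watermarked segments*. The risk of a scheme at edit rate $\varepsilon$ is
$$R_n(\varepsilon)=\sup\ n^{-1}\,\mathbb E|\hat T\triangle T|,$$
where the supremum is over $\mu\in\mathcal M_n$ and editors that change at most $\varepsilon n$ tokens. Let $R_n^*(\varepsilon)$ be its infimum over schemes.

We let $v\to\infty$ with $n$, arbitrarily slowly unless a rate is stated. Only the lower bounds use this.

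### 2.2 Evidence and its conservation

All our lower bounds use one experiment. Draw independent uniform permutations $\pi_t$ of $\mathcal W$, and let $\mu$ be the product of the permuted vectors $\pi_tP^\star$. Averaged over $\pi$, the text $X$ is uniform on $\mathcal W^n$. Given $X$, draw the $V_t$ independently and uniformly from $\mathcal W\setminus\{X_t\}$. Let $Y^T$ equal $X$ on $T$ and $V$ elsewhere.

For $G$ disjoint from $T$, define the *evidence* about $G$ as
$$\operatorname{Ev}(G\mid T)=I(\zeta;X_G\mid Y^T).$$
It measures what the key and the surviving text reveal about tokens that have been overwritten. The total amount is limited.

**Lemma 2.1 (Conservation).** *Let $T_0,G_1,\dots,G_k$ be disjoint, and let $T_i\subseteq T_0\cup G_1\cup\dots\cup G_{i-1}$ for each $i$. For every scheme,*
$$\sum_{i=1}^k\operatorname{Ev}(G_i\mid T_i)\le\operatorname{Ev}\Big(\bigcup_iG_i\Bigm|T_0\Big)\le nH.$$

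The verifier is never asked what was overwritten. Nevertheless, an accurate verifier must have evidence about it, because its answer would have to change if the original tokens were put back.

**Lemma 2.2.** *Let $\mathcal A$ be any set of pairs (text, key). Put $a=\mathbb P((Y^{T\cup G},\zeta)\in\mathcal A)$ and $b=\mathbb P((Y^T,\zeta)\in\mathcal A)$. Then*
$$\operatorname{Ev}(G\mid T)\ge\psi\Big(a,\ b+\frac{|G|}{v-1}\Big).$$

At edit rate $\varepsilon$, Lemma 2.1 allows $H/\varepsilon$ nats per edited token. The usual watermarks provide much less. Say that a scheme has *window $m$* if $X_t$ is computed from the current next-token distribution, the key, the index $t$, and the previous $m$ tokens. Independent keys at each position correspond to $m=0$.

**Proposition 2.3.** *For schemes with window $m$ and every $\varepsilon\in(0,1/2]$,*
$$\liminf_nR_n(\varepsilon)\ge\tfrac14\,\varepsilon\,e^{-2(m+1)H}.$$
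*Moreover, the worst-case probability of $\hat T\ne T$ stays bounded away from zero even if at most one token is changed.*

### 2.3 Storing fingerprints in the key

A *$q$-ary fingerprint* is a family of independent uniformly random maps $\phi_t:\mathcal W\to[q]$. We write $\phi(x)=(\phi_t(x_t))_{t\le n}$. Suppose $(X,Y)$ is independent of $\phi$ and the verifier learns $\phi(X)$. It can then form the *match set*
$$M=\{t:\phi_t(Y_t)=\phi_t(X_t)\}.\tag{2.1}$$
This set contains $T$. Given $(X,Y)$, it contains each edited position independently with probability $1/q$.

The key is drawn before the text, but the generator can choose the text so that the key describes it.

**Proposition 2.4.** *Fix $J\ge1$ and $\eta>0$. For $j\le J$, let $\phi^j$ be independent $q_j$-ary fingerprints. Let $\mathcal L_j\subseteq[q_j]^n$ be a list computed from $(Y,\phi^j)$, of size at most $e^{n\lambda_j}$. Suppose that*
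$$\sum_j\lambda_j\le H-\frac{s}{\min_jq_j}-\eta.$$
*Then there are a distortion-free generator, whose key includes the $\phi^j$, and decoders with the following properties for all large $n$, all $\mu\in\mathcal M_n$, and all editors.*

1. *The pair $(X,Y)$ is independent of the fingerprints.*
2. *With probability at least $1-e^{-cn}$, each decoder $j$ returns $\phi^j(X)$ if it lies in $\mathcal L_j$, and returns $\bot$ otherwise.*
3. *On a text independent of the key, all decoders return $\bot$ with probability at least $1-e^{-cn}$.*

*The constant $c>0$ and the meaning of "large" depend only on $(\Delta,J,\eta)$.*

The proof combines random binning (Slepian and Wolf, 1973; Yassaee et al., 2014) with a coupling of the key to the whole text, as in Huang et al. (2023). Hashing tokens to a smaller alphabet also appears in Golowich and Moitra (2024). In §3 and §4 the verifier reports nothing when all decoders return $\bot$, so by property 3 it is also a valid detector.

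## 3 Token-level segmentation

**Theorem 3.1 (Minimax risk).** *Let $\rho(\varepsilon)=(1-\varepsilon)^{-(1-\varepsilon)/\varepsilon}e^{-H/\varepsilon}$. As $\varepsilon\to0$, both $\liminf_nR_n^*(\varepsilon)$ and $\limsup_nR_n^*(\varepsilon)$ equal*
$$\rho(\varepsilon)\big(1+O(\varepsilon^{-2}e^{-H/\varepsilon})\big)=(1+o(1))\,e^{1-H/\varepsilon}.$$
*The implied constant depends only on $\Delta$.*

*Remark 3.1.* One has $\rho=\varepsilon/q$, where $q$ solves $h_2(\varepsilon)+\varepsilon\log q=H$. The first term pays for the locations of the edits, and the second for evidence about the overwritten tokens. The lower bound uses independent random substitutions. Thus a deliberate editor is essentially no more harmful than a random one.

The optimal scheme is tuned to $\varepsilon$, but a provider must fix its watermark before knowing how heavily the text will be edited. The next theorem describes the provider's options.

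**Theorem 3.2 (Area law).** *Fix $0=u_0<u_1<\dots<u_J$ and $g_1>\dots>g_J>0$. Ask for one sequence of schemes satisfying*
$$\limsup_nR_n(u_j\varepsilon)\le e^{-g_j/\varepsilon}\qquad\text{for every }j\le J.$$
*For all sufficiently small $\varepsilon$, such a sequence exists if $\sum_j(u_j-u_{j-1})g_j<H$, and does not exist if this sum exceeds $H$.*

*Remark 3.2 (Price of adaptation).* By Theorem 3.1, the best exponent at rate $u\varepsilon$ is $H/(u\varepsilon)$. Apply Theorem 3.2 on finer and finer grids. The supremum of the fractions of this exponent that one watermark can attain for all $u\in[1,A]$ is then exactly $1/(1+\log A)$. The theorem is an analogue of the area property of erasure codes (Ashikhmin et al., 2004). Lemma 2.2 supplies the link between labelling errors and erased information.

## 4 Exact segmentation of multiple watermarked patches

Let $\mathcal E(D,K,L)$ be the class of editors that change at most $D$ tokens and leave at most $K$ watermarked segments, each of length at least $L$. The gaps between segments may be single tokens. All parameters may depend on $n$.

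**Theorem 4.1 (Sharp threshold).** *Suppose $K\ge2$, $KL\le n/2$, $\delta\to0$ and $\log(1/\delta)=O(\log n)$. Put*
$$\Lambda=\max\Big\{\log\frac K\delta,\ \frac1L\log\frac n\delta\Big\}.$$

*(i) If $\limsup D\Lambda/(nH)<1$, then for all large $n$ some scheme has $\mathbb P(\hat T\ne T)\le\delta$ for every $\mu\in\mathcal M_n$ and every editor in $\mathcal E(D,K,L)$.*

*(ii) If $\liminf D\Lambda/(nH)>1$ and $v\ge n/\delta$, then for all large $n$ no scheme has this property. When $\Lambda=\log(K/\delta)$, it suffices that $v\ge K/\delta$.*

*Remark 4.1.* For bounded $K$ and $L\ge\log n$, exact segmentation with probability tending to one is possible if and only if $D=o(n)$. At the other extreme, take $L=1$ and $\delta=n^{-o(1)}$. Then up to $(1-o(1))nH/\log n$ arbitrarily placed edits can all be identified, and this constant is sharp.

*Remark 4.2.* The obstruction in (ii) is unrelated to the number of possible answers. For $K=2$ the answer takes $O(\log n)$ nats to describe, while the text has $nH$ nats of entropy. The difficulty is that the generator does not know where the cuts will fall, so it must prepare evidence for all of them.

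Next we allow insertions, deletions and reordering. A *cut-and-paste editor* chooses at most $K$ disjoint intervals of $[n]$, each of length at least $L$, which together omit at most $D$ positions. It copies those substrings of $X$, in any order, to disjoint places in a text $Y$ of length $N\le n^C$, where $C\ge1$ is fixed. The other tokens of $Y$ are arbitrary. The verifier must list the copied intervals and their places in $Y$.

Even a verifier who knew $X$ would need the answer to be identifiable. Call the edit *unambiguous* if two conditions hold.

- (a) No copied substring extends, at either end, to a longer common substring of $X$ and $Y$.
- (b) If windows of length $L$ in $X$ and $Y$ agree in more than half of their aligned pairs of positions, then one of those pairs is a copied token and its source.

**Theorem 4.2.** *Assume in addition that $L/\log n\to\infty$. Then Theorem 4.1 holds for cut-and-paste editors with $\Lambda=\log(K/\delta)$, where failure means that the edit is unambiguous and the output is wrong.*

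Thus only discarded machine tokens use up the entropy of the text. Inserted human text, even polynomially much of it, costs nothing to first order.

## 5 Fast segmentation from elevated alternatives

The generator in Proposition 2.4 works with the law of the whole text and takes exponential time. We now start from an ordinary watermark, under a normalized form of the elevated alternatives hypothesis of Bonnerjee et al.

**Assumption 5.1.** There are a chunk length $\tau$, a constant $d>0$, a random key $\xi$, a possibly randomized sampler $S$, and a bounded score $h$ such that, for all $P\in\mathcal M_\tau$ and all fixed $u\in\mathcal W^\tau$,
$$S(P,\xi)\sim P,\qquad\mathbb E\,h(S(P,\xi),\xi)\ge\tau d,\qquad\mathbb E\,e^{h(u,\xi)}\le1.$$

By Hoeffding's lemma, any bounded pivot score with an elevated mean has this form after a shift and a rescaling. This includes the Gumbel watermark with $\tau=1$, whose pivot has null mean $1/2$ and alternative mean at least $1/(2-\Delta)$. Longer chunks approach the full entropy.

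**Proposition 5.1.** *For every $d<H$, Assumption 5.1 holds with $\tau$, $\sup|h|$, and the number of model calls per token bounded in terms of $d$ and $\Delta$.*

The scheme has a target edit rate $\varepsilon$, an integer parameter $k$, and a block length $B$ dividing $n$. The remaining parameters are set in §A.5. We count a key lookup or a score evaluation as one step.

- **Blocking stage.** Cut the positions into blocks of length $B$, and the blocks into cells of length $\ell\asymp\log k$. The key splits the cells of each block uniformly at random into numbered groups of $k$ cells.
- **Sketching stage.** After generating a block, compute a short and a long fingerprint of each token. The *sketch* of a group consists of a Reed–Solomon syndrome of each of its two fingerprint strings.
- **Embedding stage.** Encode the sketch as a Reed–Solomon codeword of length $k$. Assign its symbols to the cells of the group with the same number in the next block. Each cell has independent base keys for every possible symbol, and is generated by $S$ with the keys of its assigned symbol. The first block carries zeros.
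- **Reading stage.** In each cell of $Y$, find the symbol whose keys give a high total score. Decode the sketches.
- **Refinement stage.** Recover the short fingerprints, which expose most of the edits. Treat the exposed positions as erasures and recover the long fingerprints. Use these to form the match set (2.1).

Selecting keys by a message is a standard multi-bit device (Fernandez et al., 2023). Letting each block authenticate its predecessor follows Fairoze et al. (2025) and Lin et al. (2026). The short fingerprints avoid the factor of two that errors cost relative to erasures.

Call a position *covered* if it is not in the last block, and both its block and the next contain at most $\varepsilon B$ edits.

**Theorem 5.2.** *Grant Assumption 5.1. For every $\eta\in(0,1/2)$ there is $\kappa>0$ with the following property. Let $\varepsilon\le\kappa$ and $\varepsilon^{-3}\le k\le e^{\kappa/\varepsilon}$, and let $B$ be any multiple of $k\ell$. Then:*

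1. *The scheme is distortion-free and makes as many model calls as the base watermark. All other computation takes time $nk^{O(1)}$.*
2. *Its long fingerprint $\phi$ has $q\ge e^{(1-\eta)d/\varepsilon}$ and is independent of $(X,Y)$.*
3. *For every $\mu\in\mathcal M_n$, every in-place editor, and every $t$,*
$$\mathbb P\big(t\text{ is covered and }\phi_t(X_t)\text{ is not recovered}\big)\le e^{-\sqrt k}.$$

Two choices of $k$ are of interest.

First, take a small fixed $\varepsilon$ and $k=\lceil\varepsilon^{-3}\rceil$. The time is $O(n)$, and a position is both covered and mislabelled with probability at most $2e^{-(1-\eta)d/\varepsilon}$. By Proposition 5.1, this approaches the exponent in Theorem 3.1.

Second, in the setting of Theorem 4.1, suppose $\Lambda/\log\log n\to\infty$. Take $k=\lceil\log^4n\rceil$ and $\varepsilon=(1-2\eta)d/\Lambda$. Then $q\ge8e^\Lambda$ for large $n$, and all covered fingerprints are recovered except with probability $o(\delta)$. Suppose each block has at most $\varepsilon B$ edits and the last has none, and count the last block as matching. The rule in §A.3 then recovers $T$ with probability at least $1-\delta$, in time $n(\log n)^{O(1)}$. This approaches the critical edit rate $H/\Lambda$.

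## 6 Conclusion

The accuracy of watermark segmentation is governed by the entropy of the text per discarded token, $H/\varepsilon$. This quantity gives the minimax labelling risk and the threshold for exact recovery, and its conservation gives the price of not knowing the edit rate.

The positive results require a change to the generator and a fresh key for each response. They are asymptotic, and we have not tested them numerically. The fast scheme handles in-place edits and does not protect the last block. The exact minimax risk at large edit rates remains open, as does the case of editors who can query the verifier.

# Appendix

## A Proof of theoretical results

We prove the theorems first. The lemmas and propositions from the main text are proved in §A.6, without using the theorems. We begin with two preliminaries.

**Hamming lists.** If at most $\varepsilon n\le n/2$ tokens are changed, then $\phi(X)$ lies in the Hamming ball of radius $\varepsilon n$ around $\phi(Y)$. This ball has size at most $e^{n\lambda}$, where
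$$\lambda=h_2(\varepsilon)+\varepsilon\log q.\tag{A.1}$$

**Random edits.** In the experiment of §2.2, let the edited set $S$ contain each position independently with probability $p\le1/2$. Define
$$\overline{\operatorname{Ev}}(p)=\frac1n\sum_t\mathbb E_S\operatorname{Ev}\big(\{t\}\mid S^c\setminus\{t\}\big).$$
If $p<\varepsilon$, then $\mathbb P(|S|>\varepsilon n)\to0$. So the expected fraction of mislabelled tokens in this experiment is at most $R_n(\varepsilon)+o(1)$.

Suppose this fraction is at most $r\le p/2$, and $v\ge3$. Apply Lemma 2.2 with $G=\{t\}$, $T=S^c\setminus\{t\}$ and $\mathcal A=\{t\in\hat T\}$. Averaged over $t$ and $S$, the quantity $1-a$ is the error rate on unedited tokens, which is at most $r/(1-p)\le2r$. Likewise $b$ averages to the error rate on edited tokens, which is at most $r/p$. Convexity and monotonicity of $\psi$ give
$$\overline{\operatorname{Ev}}(p)\ge\psi\Big(1-2r,\ \frac rp+\frac1{v-1}\Big).\tag{A.2}$$

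### A.1 Proof of Theorem 3.1

Write $\rho=\rho(\varepsilon)$ and $q_*=\exp\{(H-h_2(\varepsilon))/\varepsilon\}=\varepsilon/\rho$.

**Step 1: Upper bound.** Take $q=\lfloor q_*-3s/\varepsilon\rfloor$. For small $\varepsilon$ we have $q\ge q_*/2$, and therefore
$$h_2(\varepsilon)+\varepsilon\log q\le H-3s/q_*<H-s/q.$$
Apply Proposition 2.4 with the Hamming list, and output the match set. The risk is at most $\varepsilon/q+e^{-cn}$. Finally, $\varepsilon/q=\rho(1+O(\rho/\varepsilon^2))$.

**Step 2: An information inequality.** Consider random edits at rate $p$, with error fraction at most $r\le p/2$, and let $Y=Y^{S^c}$. The proof of Lemma 2.1 shows that $I(\zeta;X,V)\le nH$. Since $S$ is independent of $(\zeta,X,V)$,
$$nH\ge I(\zeta;X,V,S)\ge I(\zeta;S\mid Y)+I(\zeta;X_S\mid S,Y).$$
The text $Y$ is uniform for every value of $S$, so it is independent of $S$. Fano's inequality at each position and concavity of $h_2$ bound the first term below by $n(h_2(p)-h_2(r))$.

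The second term equals $\mathbb E_S\operatorname{Ev}(S\mid S^c)$. By Lemma 2.1 it is at least
$$\mathbb E_S\sum_{t\in S}\operatorname{Ev}(\{t\}\mid S^c)=np\,\overline{\operatorname{Ev}}(p).$$
Together with (A.2), this gives
$$H\ge h_2(p)-h_2(r)+p\,\psi\Big(1-2r,\ \frac rp+\frac1{v-1}\Big).\tag{A.3}$$

**Step 3: Lower bound.** There is nothing to prove if $\liminf_nR_n^*(\varepsilon)\ge\rho$. Otherwise take any $r\le\rho$ that exceeds this limit inferior. For $p<\varepsilon$ close to $\varepsilon$, inequality (A.3) holds along a subsequence. Let $n\to\infty$ along it, and then let $p\uparrow\varepsilon$. We obtain
$$(1-2r)\log(\varepsilon/r)\le\log q_*+h_2(r)/\varepsilon+h_2(2r).$$
Here $\log q_*=O(1/\varepsilon)$ and $h_2(r)\le h_2(2r)=O(\rho/\varepsilon)$. Hence $\log(\varepsilon/r)\le\log q_*+O(\rho/\varepsilon^2)$, which says that $r\ge\rho(1-O(\rho/\varepsilon^2))$. Letting $r$ decrease to the limit inferior completes the proof. ∎

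### A.2 Proof of Theorem 3.2

**Step 1: Existence.** Put $g_{J+1}=0$ and $q_j=\lceil e^{(g_j-g_{j+1})/\varepsilon}\rceil$. For the $j$th fingerprint use the Hamming list of radius $u_j\varepsilon n$. As $\varepsilon\to0$, we have $\min_jq_j\to\infty$ and, by (A.1),
$$\sum_j\lambda_j\to\sum_ju_j(g_j-g_{j+1})=\sum_j(u_j-u_{j-1})g_j<H.$$
So Proposition 2.4 applies for small $\varepsilon$. Output the intersection of the match sets of all the fingerprints that were decoded.

Suppose the edit rate is at most $u_j\varepsilon$. Outside an event of probability $e^{-cn}$, no decoder returns a wrong string and every decoder $i\ge j$ succeeds. Then $T\subseteq\hat T$, and an edited position lies in $\hat T$ only if it matches in all fingerprints $i\ge j$. The probability of such a match is $\prod_{i\ge j}q_i^{-1}\le e^{-g_j/\varepsilon}$.

**Step 2: Non-existence.** Choose $\theta<1$ with $\theta\sum_j(u_j-u_{j-1})g_j>H$, and put $p_j=\theta u_j\varepsilon$. Using independent uniform variables $U_t$, define the nested sets $S_j=\{t:U_t\le p_j\}$.

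Apply Lemma 2.1 with $T_0=S_J^c$. List the points of $S_J\setminus S_{J-1}$ first, then those of $S_{J-1}\setminus S_{J-2}$, and so on. For a point of $S_j\setminus S_{j-1}$, use the conditioning set $S_j^c$. Taking expectations gives
$$H\ge\sum_j(p_j-p_{j-1})\,\overline{\operatorname{Ev}}(p_j).$$
Suppose the required schemes exist. Then (A.2) applies for large $n$ with $r_j=2e^{-g_j/\varepsilon}$. Letting $n\to\infty$ yields
$$H\ge\theta\sum_j(u_j-u_{j-1})\,\varepsilon\,\psi(1-2r_j,\ r_j/p_j).$$
As $\varepsilon\to0$, we have $\varepsilon\psi(1-2r_j,r_j/p_j)\to g_j$. The inequality therefore fails for small $\varepsilon$. ∎

### A.3 Proof of Theorem 4.1

The hypotheses imply $\Lambda\to\infty$ and $\Lambda=O(\log n)$.

**Step 1: Part (i).** Here $D=o(n)$. Take $q=\lceil8e^\Lambda\rceil$ and the Hamming list of radius $D$. Then $\lambda=D\Lambda/n+o(1)$ and $s/q\to0$, so Proposition 2.4 recovers $\phi(X)$ except with probability $e^{-cn}=o(\delta)$.

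Let $\hat T$ be the union of the maximal intervals of the match set $M$ that have length at least $L$. This equals $T$ unless $M$ contains an edited neighbour of a segment, or $L$ consecutive edited positions. The probability of either is at most
$$2K/q+nq^{-L}\le\delta/4+\delta/8.$$

**Step 2: Reduction for part (ii).** The class of editors grows with $D$. We may therefore take $D=\lfloor(1+\eta)nH/\Lambda\rfloor$ for a fixed $\eta>0$. Then $D=o(n)$ and $D\ge cn/\log n$ for some $c>0$. Suppose a scheme fails with probability at most $\delta$. In each of the following two cases we show $nH\ge(1-o(1))D\Lambda$, which is a contradiction.

**Step 3: The case $\Lambda=\log(K/\delta)$.** Put $K'=\min\{K,\lfloor n/\log^2n\rfloor\}$ and $r=\lfloor D/K'\rfloor$. Then $K'r\sim D$ and $\log(K'/\delta)\sim\Lambda$. Since $K'(L+r)\le n$, we can divide $[n]$ into $K'$ segments of length at least $L$, each followed by a gap of length $r$.

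Let $t_{j,i}$ be the $j$th position of the $i$th gap. For $1\le j\le r$, let $T_j$ consist of the segments and the first $j-1$ positions of every gap. The editors that produce $Y^{T_j}$ and $Y^{T_j\cup\{t_{j,i}\}}$ all belong to $\mathcal E(D,K,L)$.

Fix $j$ and apply Lemma 2.2 to the events $\{\hat T=T_j\cup\{t_{j,i}\}\}$, for $i\le K'$. Each has $a\ge1-\delta$. These events are disjoint, and each is an error on input $Y^{T_j}$. So their values of $b$ sum to at most $\delta$.

Now order the points $t_{j,i}$ by increasing $j$. Lemma 2.1 and convexity of $\psi$ give
$$nH\ge\sum_{j,i}\operatorname{Ev}(\{t_{j,i}\}\mid T_j)\ge rK'\,\psi\Big(1-\delta,\ \frac\delta{K'}+\frac1{v-1}\Big)=(1-o(1))D\Lambda.$$
The last step uses only $v\ge K/\delta$ and $\delta\to0$.

**Step 4: The case $\Lambda=L^{-1}\log(n/\delta)$.** Here $L=O(\log n)$. Let $T=[n-D]$, and place $r=\lfloor D/L\rfloor$ disjoint intervals $G_i$ of length $L$ in its complement. Each $T\cup G_i$ has at most two segments, so it is admissible. The argument of Step 3, applied to the events $\{\hat T=T\cup G_i\}$, gives
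$$nH\ge\sum_i\operatorname{Ev}(G_i\mid T)\ge r\,\psi\Big(1-\delta,\ \frac\delta r+\frac L{v-1}\Big).$$
Since $v\ge n/\delta$, the second argument of $\psi$ is $O(\delta n^{-1}\log^2n)$. The right side is therefore at least $(1-o(1))(D/L)\log(n/\delta)$. ∎

### A.4 Proof of Theorem 4.2

**Step 1: Upper bound.** A copied interval is specified by its two starting points and its length. Given these data, $Y$ and $\phi$ determine $\phi(X)$ outside at most $D$ positions. Thus $\phi(X)$ lies in a list of size at most $(n^2N+1)^Kq^D$. Since $K\le n/L=o(n/\log n)$, the first factor is $e^{o(n)}$. Proposition 2.4 therefore recovers $\phi(X)$, again with $q=\lceil8e^\Lambda\rceil$.

Output all maximal runs of pairs $(t,t'),(t+1,t'+1),\dots$ of length at least $L$ along which $\phi_{t+i}(X_{t+i})=\phi_{t+i}(Y_{t'+i})$. Condition on $X$ and on an unambiguous edit; these are independent of $\phi$.

By (a), every copied interval is such a maximal run, except with probability $2K/q$. Any other maximal run then contains no copied pair. By (b), its first $L$ pairs include at least $L/2$ disagreements between tokens, and these involve distinct maps $\phi_t$. Such a run exists with probability at most $nNq^{-L/2}=o(\delta)$.

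**Step 2: Lower bound.** The editors in Step 3 of §A.3 are cut-and-paste editors. They satisfy (a), and they satisfy (b) for windows at offset zero.

In the experiment of §2.2, the pairs $(X_t,Y_t)$ are independent over $t$ and have uniform marginals. At a nonzero offset, any $j$ specified agreements therefore have probability $v^{-j}$: taken from left to right, each involves a new pair. Hence (b) fails with probability at most $n^22^Lv^{-L/2}=o(\delta)$. The verifier thus errs with probability at most $2\delta$ in each of these experiments, and Step 3 of §A.3 applies with $2\delta$ in place of $\delta$. ∎

### A.5 Proof of Theorem 5.2

We use two standard facts about Reed–Solomon codes over a field whose size is at least the code length. A code with $r$ redundant symbols corrects up to $r/2$ errors. An $r$-symbol syndrome of any word allows its recovery from a copy with $a$ erasures and $b$ errors, provided $a+2b\le r$. Both decodings take polynomial time.

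**Step 1: Parameters.** Put $\gamma=\eta/13$. In this proof, $o(1)$ refers to $\kappa\to0$. Let $\ell$ be the least multiple of $\tau$ with $e^{d\ell/2}\ge2k$. Put $n_0=k\ell$ and $E=(1+\gamma)\varepsilon n_0$. The hypotheses give
$$\ell\to\infty,\qquad\varepsilon\ell=o(1),\qquad\varepsilon\log n_0=o(1),\qquad\varepsilon k\ge k^{2/3}.$$
The three alphabets are fields whose sizes are powers of two.

- The cell alphabet has the largest such size $A\le e^{(1-2\gamma)d\ell}$. Thus $k\le A=O(k^2)$.
- The short fingerprint has the least such size $q'\ge n_0$.
- The long fingerprint has the largest such size $q\le e^{(1-12\gamma)d/\varepsilon}$. For small $\kappa$, we have $q\ge e^{(1-\eta)d/\varepsilon}\ge n_0$.

The short and long syndromes have $\lceil2E\rceil$ and $\lceil(1+2\gamma)E\rceil$ symbols respectively. The size of a sketch in nats is
$$\lceil2E\rceil\log q'+\lceil(1+2\gamma)E\rceil\log q\le(1-9\gamma+o(1))\,dn_0.$$
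The embedding code has dimension $\lfloor(1-6\gamma)k\rfloor$, so it corrects up to $3\gamma k$ errors. It holds at least $(1-8\gamma-o(1))dn_0$ nats, so the sketch fits.

The verifier reads a cell as the unique symbol whose score, summed over the chunks of the cell, is at least $(1-\gamma)d\ell$. If there is no unique such symbol, it reads zero. Reading costs $O(A)$ steps per token, and decoding costs $k^{O(1)}$ per group. This proves the time bound.

**Step 2: Independence.** Condition on the partitions and on both fingerprints. The symbol assigned to a cell is determined by earlier blocks, so each chunk uses a fresh base key. Hence $X\sim\mu$ conditionally. It follows that the scheme is distortion-free, and that $(X,Y)$ is independent of the partitions and fingerprints.

**Step 3: Edits in a group.** Fix $t$. Consider its group, and the group in the next block that carries the sketch. Condition on $(X,Y)$ with $t$ covered. Each group is then a uniform sample of $k$ cells without replacement. A cell contains at most $\ell$ edits, and the expected total in a group is at most $\varepsilon k\ell$.

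Chernoff bounds remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4). So both groups contain at most $E$ edits, except with probability $2e^{-\gamma^2\varepsilon k/3}$.

Given that they do, the probability that more than $\gamma E$ edits in the first group leave the short fingerprint unchanged is at most $2^E(q')^{-\gamma E}\le2^{-E}$.

**Step 4: Reading the sketch.** Call a cell *faulty* if the verifier would misread it in the unedited text $X$. Condition on the partitions, the fingerprints, and everything generated before the cell.

The conditional means of the chunk scores of the assigned symbol sum to at least $d\ell$. By Azuma's inequality, this symbol misses the threshold with probability $e^{-\Omega(\ell)}$. The keys of any other symbol are independent of the tokens in the cell. By Markov's inequality, some other symbol reaches the threshold with probability at most $Ae^{-(1-\gamma)d\ell}\le e^{-\gamma d\ell}$.

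For small $\kappa$, each cell is therefore faulty with conditional probability at most $\gamma$. By the Azuma–Hoeffding inequality, the carrying group has at most $2\gamma k$ faulty cells, except with probability $e^{-2\gamma^2k}$.

**Step 5: Recovery.** Suppose $t$ is covered and none of the exceptional events occurs. The carrying group has at most $E\le\gamma k$ edited cells. So at most $3\gamma k$ cells are misread, and the sketch is decoded.

The short syndrome corrects $E$ errors and yields the short fingerprints. Erase the positions where these disagree with $Y$. This leaves at most $E$ erasures and $\gamma E$ errors in the long fingerprints, which the long syndrome corrects. For small $\kappa$, the total exceptional probability is
$$2e^{-\gamma^2\varepsilon k/3}+2^{-E}+e^{-2\gamma^2k}\le e^{-\sqrt k}.\qquad∎$$

### A.6 Additional propositions

**Proof of Lemma 2.1.** The key is independent of $\pi$, and $V$ is drawn from $X$ alone. By distortion-freeness,
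$$I(\zeta;X,V)=I(\zeta;X)\le I(\zeta;X\mid\pi)\le\operatorname{Ent}(X\mid\pi)=nH.$$
Given $X_T$, the variables $V_T$ are independent of all the others. Thus
$$\operatorname{Ev}(G\mid T)=I(\zeta;X_G\mid X_T,V)\le nH.$$
Let $T'\supseteq T$ be disjoint from $G$. The coordinates of $X$ are independent given $V$, so
$$\operatorname{Ev}(G\mid T)\le I(\zeta,X_{T'\setminus T};X_G\mid X_T,V)=\operatorname{Ev}(G\mid T').$$
Enlarge each $T_i$ to $T_0\cup G_1\cup\dots\cup G_{i-1}$ and apply the chain rule. ∎

**Proof of Lemma 2.2.** For $t\in G$, draw fresh $X'_t$ independently and uniformly from $\mathcal W\setminus\{V_t\}$. This is the conditional law of $X_G$ given $Y^T$. Hence $\operatorname{Ev}(G\mid T)$ is the Kullback–Leibler divergence of the law of $(Y^T,\zeta,X_G)$ from that of $(Y^T,\zeta,X'_G)$.

In each triple, write the third component over the positions $G$ of the text. The first triple gives $(Y^{T\cup G},\zeta)$, which lies in $\mathcal A$ with probability $a$.

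For the second triple, condition on $(X,\zeta,V_{G^c})$. The $X'_t$ are then independent. Each equals $X_t$ with probability $1/(v-1)$, and by symmetry is otherwise uniform on $\mathcal W\setminus\{X_t\}$, as $V_t$ is. The resulting pair is therefore within total variation distance $|G|/(v-1)$ of $(Y^T,\zeta)$. It lies in $\mathcal A$ with probability at most $b+|G|/(v-1)$. The data processing inequality finishes the proof. ∎

**Proof of Proposition 2.3.** Work in the experiment of §2.2, and write $X_{-t}$ for $X$ with position $t$ removed. Monotonicity in $T$, shown in the proof of Lemma 2.1, gives
$$\operatorname{Ev}(\{t\}\mid T)\le I(\zeta;X_t\mid X_{-t},V_t)\le I(\zeta;X_t\mid X_{-t}).$$
For a scheme with window $m$, the permutation $\pi_i$ is independent of $(\zeta,X_{<i})$. This has two consequences. First, $I(\zeta;X_i\mid X_{<i})\le\operatorname{Ent}(X_i\mid\pi_i)=H$. Second, given $\zeta$, the text is a Markov chain of order $m$. Since $X$ is unconditionally uniform, and with indices truncated at $n$,
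$$I(\zeta;X_t\mid X_{-t})=I(\zeta;X_t\mid X_{<t},X_{t+1:t+m})\le I(\zeta;X_{t:t+m}\mid X_{<t})\le(m+1)H.$$

Take $r>\liminf_nR_n(\varepsilon)$ and $p<\varepsilon$. Either $r>p/2$, or (A.2) gives $\frac12\log(p/r)-\log2\le(m+1)H$. In both cases $r\ge\frac14pe^{-2(m+1)H}$, which proves the first claim.

For the second, suppose the failure probability is at most $\delta\le1/2$. Apply Lemma 2.2 with $T=[n]\setminus\{t\}$ and $\mathcal A=\{\hat T=[n]\}$. It gives $\psi(1-\delta,\delta+1/(v-1))\le(m+1)H$, which keeps $\delta$ away from zero. ∎

Propositions 2.4 and 5.1 rest on the fact that fingerprints retain almost all the entropy of the text.

**Lemma A.1.** *For $\gamma>0$ there is $c=c(\Delta,\gamma)>0$ with the following property. If $X\sim\mu\in\mathcal M_n$ is independent of a $q$-ary fingerprint $\phi$, then*
$$\mathbb P\Big(\mu\{x:\phi(x)=\phi(X)\}>e^{-n(H-s/q-\gamma)}\Big)\le e^{-cn}.$$
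*The same holds with $1/q=0$ when every $\phi_t$ is the identity.*

*Proof.* Let $\mathcal F_{t-1}$ be generated by $\phi_i$ and $\phi_i(X_i)$ for $i<t$. Let $Q_t$ be the law of $X_t$ given $\mathcal F_{t-1}$. It is a mixture of next-token distributions, so $Q_t\in\mathcal P_\Delta$. The mass in the statement equals $\prod_tp_t$, where
$$p_t=Q_t\{w:\phi_t(w)=\phi_t(X_t)\}.$$
Given $\mathcal F_{t-1}$ and $X_t=w$, the mean of $p_t$ is at most $Q_t(w)+1/q$. For $\theta\in(0,1]$,
$$\mathbb E[p_t^\theta\mid\mathcal F_{t-1}]\le\sum_wQ_t(w)\big(Q_t(w)+1/q\big)^\theta\le\sum_wP^\star_w\big(P^\star_w+1/q\big)^\theta.$$
The first inequality is Jensen's. The second holds because $p\mapsto p(p+1/q)^\theta$ is convex, so the sum is largest at a vertex of $\mathcal P_\Delta$.

For $W\sim P^\star$, the variable $\log(P^\star_W+1/q)$ is bounded in terms of $\Delta$ and has mean at most $-H+s/q$. By Hoeffding's lemma, the last sum is at most $\exp\{-\theta(H-s/q)+C_\Delta\theta^2\}$. Iterated conditioning and Markov's inequality bound the stated probability by $e^{-n(\theta\gamma-C_\Delta\theta^2)}$. Take $\theta$ small. ∎

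**Proof of Proposition 2.4.** Put
$$\gamma=\frac\eta{J+2},\qquad H'=H-\frac s{\min_jq_j}-\gamma,\qquad M_j=\lceil e^{n(\lambda_j+\gamma)}\rceil.$$
Then $\bar M:=\prod_jM_j\le2^Je^{n(H'-\gamma)}$.

The key consists of the fingerprints $\phi=(\phi^j)_j$, uniformly random maps $f_j:[q_j]^n\to[M_j]$, and a uniform element $U$ of $\prod_j[M_j]$. All are independent. Let $F(x)=(f_j(\phi^j(x)))_{j\le J}$.

*Generator.* Given $(\phi,f)$, take a maximal coupling $(U,U')$ of the uniform law with $\mu\circ F^{-1}$. Draw $U'$ given $U$, and then draw $X$ from $\mu(\cdot\mid F=U')$. Conditionally on $(\phi,f)$, the text has law $\mu$. So the generator is distortion-free and $(X,Y)$ is independent of $(\phi,f)$. This gives property 1. Moreover, $\mathbb P(F(X)\ne U)$ is the expected total variation distance between $\mu\circ F^{-1}$ and the uniform law.

*The key agrees with the text.* Let $\nu$ be the restriction of $\mu$ to those $x$ for which
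$$\mu\{x':\phi^j(x')=\phi^j(x)\}\le e^{-nH'}\quad\text{for every }j.$$
Write $|\nu|$ for its total mass. Lemma A.1 gives $\mathbb E(1-|\nu|)\le Je^{-c'n}$.

Fix $\phi$. Each $F(x)$ is uniform. If all $J$ fingerprints of $x$ and $x'$ differ, then $F(x)=F(x')$ with probability $1/\bar M$. Therefore
$$\sum_u\operatorname{Var}\nu\{F=u\}=\sum_{x,x'}\nu(x)\nu(x')\Big(\mathbb P(F(x)=F(x'))-\frac1{\bar M}\Big)\le Je^{-nH'}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_u\Big|\nu\{F=u\}-\frac{|\nu|}{\bar M}\Big|\le\big(J\bar Me^{-nH'}\big)^{1/2}\le(J2^J)^{1/2}e^{-n\gamma/2}.$$
Adding back the omitted mass shows that $\mathbb P(F(X)\ne U)$ is exponentially small.

*Decoders.* Decoder $j$ returns the unique $z\in\mathcal L_j$ with $f_j(z)=U_j$, and returns $\bot$ if there is no unique one. The map $f_j$ is independent of $(X,Y,\phi)$. So the probability that some $z\in\mathcal L_j\setminus\{\phi^j(X)\}$ has $f_j(z)=f_j(\phi^j(X))$ is at most $e^{n\lambda_j}/M_j\le e^{-n\gamma}$. Together with $F(X)=U$, this gives property 2.

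If $Y$ is independent of the key, then $U_j\in f_j(\mathcal L_j)$ with probability at most $e^{-n\gamma}$. This gives property 3. ∎

**Proof of Proposition 5.1.** We apply the Gumbel-max rule to sampled continuations, as in Bahri and Wieting (2024). Fix $d<d'<d''<H$. Draw $\lceil e^{\tau d''}\rceil$ independent chunks from $P$, and let $\hat P$ be their empirical law. The key is a family $(\xi_u)_{u\in\mathcal W^\tau}$ of independent standard exponential variables. Output $Z=\arg\min_u\xi_u/\hat P(u)$.

Given the samples, $Z\sim\hat P$, and $\xi_Z/\hat P(Z)$ is standard exponential and independent of $Z$. Thus $Z$ is distributed as a uniformly chosen sample. It follows that $Z\sim P$ and $\mathbb E[\hat P(Z)\mid Z]\le P(Z)+e^{-\tau d''}$.

Define the bounded score
$$h(u,\xi)=\log\Big(\tfrac12+\tfrac12e^{\tau d'}\mathbf 1\{\xi_u\le e^{-\tau d'}\}\Big).$$
For fixed $u$, we have $\mathbb Ee^{h(u,\xi)}\le1$. By Markov's inequality,
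$$\mathbb P(\xi_Z>e^{-\tau d'})\le\mathbb P\big(P(Z)>e^{-\tau d''}\big)+2e^{-\tau(d''-d')}.$$
By Lemma A.1 with identity maps, the right side tends to zero as $\tau\to\infty$, uniformly in $P$ and $\mathcal W$. Hence $\mathbb Eh(Z,\xi)\ge(1-o(1))\tau d'-\log2\ge\tau d$ once $\tau$ is a large enough constant. ∎
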